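# Hiding an Unknown Linear Plant from the Cloud That Stabilizes It: Dynamic Masks and Their Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation-based privacy places a secret linear map between a plant and the cloud that stabilizes it. The usual guarantee is that the cloud cannot identify the plant uniquely. We ask whether such a map, drawn without a model of the plant, can make all plants look alike.

We consider discrete-time plants with $n$ measured states and $m$ inputs, in exact arithmetic. A public number $\kappa$ bounds their norm and their inverse distances to uncontrollability and to input rank loss. We construct a random linear time-invariant mask, of order polynomial in $n\kappa/\varepsilon$, under which any two such plants are $\varepsilon$-indistinguishable in total variation, whatever inputs the cloud applies. Every controller that stabilizes the masked plant stabilizes the true one.

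Conversely, let $m<n$, let $\kappa$ exceed a constant multiple of $n$, and let $\varepsilon\le1/72$. Then every mask with these properties shows the cloud $\Omega(\kappa/\varepsilon)$ unstable poles with probability at least $1/2$. For fixed $n,m,\kappa$, a second mask attains the optimal order $O(1/\varepsilon)$ while distorting signal norms arbitrarily little.

## I. Introduction

Data-driven control lets a user with no model hand the design of a controller to a cloud service. The data that make the design possible also reveal the dynamics. An attractive remedy is to pass the signals through a secret linear transformation, which requires neither a model nor encrypted arithmetic.

Hosseinalizadeh and Monshizadeh [1] do this with a random state feedback and a random change of input. They prove that the cloud cannot determine the open-loop or closed-loop matrices uniquely. For fully actuated plants, they compare their scheme with a one-time pad. For other plants, the cloud learns $\operatorname{im}B$, and it learns $A$ modulo $\operatorname{im}B$. Is there a linear transformation that acts as a one-time pad for underactuated plants, and what must it cost?

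*Related studies:* Sultangazin and Tabuada [2] use system isomorphisms and measure privacy by the dimension of the equivalence class that the cloud learns. Affine schemes of this kind can be vulnerable to side knowledge [3]. Two-way coding [4] moves the poles and zeros seen by an attacker, and dynamic camouflaging [5] misleads an eavesdropper during learning. These schemes do not provide indistinguishability of arbitrary plants.

Dynamic masking [6] can show an eavesdropper any chosen system, but it subtracts a simulated copy of the plant and so needs the model. Cryptographic outsourcing [7], [8] gives strong secrecy against a computationally bounded cloud. We know of no earlier model-free linear mask with statistical secrecy for general underactuated plants, and of no lower bound for such masks.

This paper gives both. Call a mask *admissible* if the masked plant is almost surely stabilizable and detectable. Its *leakage* is the largest total variation distance between the cloud's views of two plants. For the class with parameters $n,m,\kappa$ defined in Section II, the contributions are as follows:

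1. An admissible mask with one input, one output, leakage at most $\varepsilon$ and order at most $(n\kappa/\varepsilon)^C$ (Theorem 1). A post-processing step also hides the final closed loop.
2. A converse for all admissible linear time-invariant (LTI) masks. If $m<n$, $\kappa\ge Cn$ and $\varepsilon\le1/72$, the masked plant has at least $c\kappa/\varepsilon$ unstable poles with probability at least $1/2$ (Theorem 2).
3. For fixed $n,m,\kappa$, a mask of order $O(1/\varepsilon)$ that distorts signal norms by an arbitrarily small fixed amount (Theorem 3).

Thus statistical secrecy by linear transformation is possible. In the range of the converse, however, it is never perfect and its cost grows without bound as $\varepsilon\to0$. We do not claim that our masks are cheaper than designing the controller locally.

Several ideas are borrowed. Over a finite field, a random polynomial combination of coprime polynomials is uniformly distributed, a fact used by Kissner and Song [9]. Over the reals there is no uniform distribution, and a Gaussian combination reveals the polynomials through its covariance. We overcome this with Skoda's method of $L^2$ division [10] and a random weight. Our reduction to one input is a quantitative form of Heymann's lemma [11], using small-ball estimates like those of [12]. The third result adapts the practice of hiding a record among a random number of dummies [13].

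*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\sigma_{\min}$ for the smallest singular value and $\mathrm{TV}$ for total variation distance. The variable $z$ is the unit **delay**, so a pole $\lambda$ corresponds to $z=1/\lambda$. For pairs, $r\cdot g=r_1g_1+r_2g_2$ and $g^\perp=(-g_2,g_1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

*Organization:* Section II states the problem. Section III constructs the mask of polynomial order. Section IV proves the converse and attains its rate in $\varepsilon$. Section V treats disturbances, and Section VI concludes.

## II. Preliminaries and Problem Setup

### A. Preliminaries

We regard $\mathbb C\cup\{\infty\}$ as a sphere, with chordal distance $|z-z'|/\sqrt{(1+|z|^2)(1+|z'|^2)}$. Its normalized area and Laplacian are
$$
d\mu=\frac{d^2z}{\pi(1+|z|^2)^2},\qquad \Delta=(1+|z|^2)^2\,\partial\bar\partial .
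$$
Spherical harmonics of degree $\ell$ have eigenvalue $-\ell(\ell+1)$.

Let $p=g_2/g_1$ be a rational function of degree $n\ge1$, with $g=(g_1,g_2)$ coprime. We call $p$ *$L$-Lipschitz* if it is so as a map of the sphere to itself. In that case
$$
\varrho:=(1+|z|^2)\frac{|g_1g_2'-g_2g_1'|}{|g|^2}\le L .
$$
Differentiation gives $\Delta\log|g|^2=\varrho^2$ and $\Delta\log(1+|z|^2)=1$ on $\mathbb C$. Hence
$$
f:=\log|g|^2-n\log(1+|z|^2)\quad\text{satisfies}\quad \Delta f=\varrho^2-n. \tag{1}
$$
The function $f$ is smooth on the whole sphere. Integrating (1) shows that $1\le n\le L^2$.

We use Hörmander's estimate in one variable [14].

**Lemma 1.** Let $\psi\in C^2(\mathbb C)$ be real with $\partial\bar\partial\psi>0$. Whenever the right side below is finite, the equation $\bar\partial h=F$ has a solution with
$$
\int|h|^2e^{-\psi}\,d^2z\le\int\frac{|F|^2}{\partial\bar\partial\psi}\,e^{-\psi}\,d^2z .
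$$

The *standard Gaussian* of a Euclidean norm has density proportional to $e^{-\|x\|^2/2}$.

**Lemma 2.**

(i) A surjective linear map sends a standard Gaussian to the standard Gaussian of the quotient norm.

(ii) If $\|\cdot\|_1^2\le\|\cdot\|_2^2\le(1+\eta)\|\cdot\|_1^2$ in dimension $j$, the two standard Gaussians are within $\eta\sqrt j$ in total variation.

(iii) Shifting a sequence of independent standard normal variables by $h\in\ell_2$ changes its law by at most $|h|/2$ in total variation.

*Proof.* For (i), split off the kernel orthogonally. The relative entropies in (ii) and (iii) are at most $j\eta^2/4$ and $|h|^2/2$. Apply Pinsker's inequality. ∎

### B. Problem setup

The plant $P=(A,B)$ is
$$
x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad 1\le m\le n. \tag{2}
$$
The user measures $x$ and sets $u$. Until Section V, experiments start from rest and have no disturbance. All arithmetic is exact.

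**Assumption 1.** For a public $\kappa\ge2$, the plant belongs to the class $\mathcal P=\mathcal P(n,m,\kappa)$ of pairs with
$$
\|[A\ \ B]\|\le\kappa,\qquad \sigma_{\min}(B)\ge\frac1\kappa,\qquad \min_{\lambda\in\mathbb C}\sigma_{\min}[\lambda I-A\ \ B]\ge\frac1\kappa .
$$

This class is compact. Every controllable pair with $B$ of full column rank belongs to it for some $\kappa$.

A *mask* is a random finite-dimensional LTI system
$$
\begin{bmatrix}\xi(t+1)\\u(t)\\y(t)\end{bmatrix}=\mathsf M\begin{bmatrix}\xi(t)\\x(t)\\v(t)\end{bmatrix},\qquad \xi(0)=0. \tag{3}
$$
The matrix $\mathsf M$, together with its dimensions, is the secret key. It is drawn once, independently of $P$, from a public distribution. The *order* of the mask is $\dim\xi$.

The cloud chooses $v$ and reads $y$. It therefore faces the *masked plant* (2)–(3), whose state matrix we denote by $\mathcal A$ and whose transfer matrix we denote by $T_P$. The pre-processing in [1] is a mask of order zero with $y=x$.

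**Problem 1.** Given $\varepsilon\in(0,1)$, find a mask of small order with the following properties.

- **P1 (admissibility).** For every $P\in\mathcal P$, the masked plant is almost surely stabilizable and detectable.
- **P2 (secrecy).** The leakage $\sup_{P,P'\in\mathcal P}\mathrm{TV}(T_P,T_{P'})$ is at most $\varepsilon$.

Under P1, any controller that stabilizes a minimal realization of $T_P$ internally stabilizes the whole loop. The cloud may obtain it by any method.

*Remark 1.* Everything the cloud observes is a function of $T_P$ and its own random choices. Hence P2 covers a computationally unbounded cloud that chooses inputs adaptively and operates the loop forever. Even if side knowledge leaves only two equally likely plants, it guesses correctly with probability at most $(1+\varepsilon)/2$. Conversely, exact data from rich enough experiments determine $T_P$, so P2 is necessary against such a cloud.

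## III. Preserving Privacy with a Mask of Polynomial Order

The mask has two stages. A static stage produces a scalar transfer function with a controlled Lipschitz constant. A dynamic stage sends all such functions to nearly the same distribution.

### A. The static stage

Draw $\Theta\in\mathbb R^{(m+1)\times(n+m)}$ with independent standard normal entries. Let $\Theta_0$ be its first $m-1$ rows and $\Theta_1$ its last two. With $w=(x,u)$, impose
$$
\Theta_0w(t)=0,\qquad \omega(t)=\Theta_1w(t). \tag{4}
$$
Almost surely the first $m$ equations can be solved as $u=Fx+G\omega_1$. This gives a system with state $x$, input $\omega_1$ and output $\omega_2$. Write its transfer function as $p=g_2/g_1$, where $g_1(z)=\det(I-z(A+BF))$.

**Proposition 1.** For every $P\in\mathcal P$, this system is almost surely controllable and observable. For every $\varepsilon\in(0,1)$, the function $p$ is $(n\kappa/\varepsilon)^C$-Lipschitz with probability at least $1-\varepsilon$.

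The proof is in the Appendix.

### B. The dynamic stage

Call a function on the sphere *even* if it is invariant under $z\mapsto\bar z$. For a real, even, continuous $\phi$ and a polynomial $r$ of degree at most $j$, put
$$
\|r\|_{j,\phi}^2=\int\frac{|r|^2}{(1+|z|^2)^j}\,e^{-\phi}\,d\mu .
$$
We use the same formula for pairs of polynomials. Let $\gamma_{j,\phi}$ be the standard Gaussian of this norm on the real polynomials of degree at most $j$.

The next lemma shows that the map $r\mapsto r\cdot g$ has almost the same effect as adding $f$ to the weight $\phi$.

**Lemma 3.** Let $p=g_2/g_1$ be real, of degree $n$ and $L$-Lipschitz. Let $N\ge8L^2$, and let $\phi\in C^2$ be real and even with $|\Delta\phi|\le N/2$. For a real polynomial $s$ of degree at most $N$, set
$$
Q(s)=\min\big\{\|r\|_{N-n,\phi}^2:\ r\cdot g=s\big\},
$$
where $r$ ranges over real pairs of degree at most $N-n$. Then
$$
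\|s\|_{N,\phi+f}^2\le Q(s)\le\Big(1+\frac{4L^2}{N}\Big)\|s\|_{N,\phi+f}^2 . \tag{5}
$$

*Proof.* The lower bound follows from $|s|\le|r||g|$.

For the upper bound, let $W=g_1g_2'-g_2g_1'$. Differentiation gives $\bar\partial(\bar g/|g|^2)=\overline W g^\perp/|g|^4$. Therefore, if $\bar\partial h=s\overline W/|g|^4$, then
$$
r=\frac{s\bar g}{|g|^2}-h\,g^\perp
$$
is entire and satisfies $r\cdot g=s$. Its two terms are orthogonal, so
$$
|r|^2=|s|^2/|g|^2+|h|^2|g|^2 .
$$

Apply Lemma 1 with $\psi=(N-n+2)\log(1+|z|^2)+\phi-\log|g|^2$. Since $n\le L^2$,
$$
\Delta\psi=N-n+2+\Delta\phi-\varrho^2\ge N/2-2L^2\ge N/4 .
$$
We obtain a solution $h$ with
$$
\int\frac{|h|^2|g|^2e^{-\phi}}{(1+|z|^2)^{N-n}}\,d\mu
\le\int\frac{\varrho^2}{\Delta\psi}\,\frac{|s|^2e^{-\phi}}{|g|^2(1+|z|^2)^{N-n}}\,d\mu
\le\frac{4L^2}{N}\|s\|_{N,\phi+f}^2 .
$$
Thus $r$ obeys the upper bound in (5).

An entire function with finite $\|\cdot\|_{N-n,\phi}$ is a polynomial of degree at most $N-n$. Finally, replacing $r(z)$ by $\big(r(z)+\overline{r(\bar z)}\big)/2$ makes it real, preserves $r\cdot g=s$ and does not increase its norm. ∎

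It remains to hide the shift $f$, which we do by making the weight random. For each $\ell\ge1$, let $(Y_{\ell j})_j$ be an $L^2(\mu)$-orthonormal basis of the real even spherical harmonics of degree $\ell$. With independent standard normal $X_{\ell j}$, set
$$
\phi=\tau\sum_{\ell\ge1}\sum_j\frac{X_{\ell j}Y_{\ell j}}{[\ell(\ell+1)]^3},\qquad \tau=L^3\sqrt N . \tag{6}
$$
There are at most $2\ell+1$ indices $j$, and $\sum_jY_{\ell j}^2\le2\ell+1$ by the addition formula. Hence $\mathbb E\sup|\sum_jX_{\ell j}Y_{\ell j}|\le2\ell+1$. By Bernstein's inequality, the series (6) converges almost surely in $C^2$. Moreover,
$$
\mathbb E\sup|\Delta\phi|\le\tau\sum_{\ell\ge1}\frac{2\ell+1}{\ell^2(\ell+1)^2}=\tau . \tag{7}
$$

Given $\phi$, draw a $2\times2$ polynomial matrix $\Lambda$ with independent entries of law $\gamma_{N-n,\phi}$.

Define also a reference law $\mathcal L$: draw $\phi$, then take the ratio of two independent samples from $\gamma_{N,\phi}$. This law depends only on $L$ and $N$.

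**Proposition 2.** Let $p=g_2/g_1$ be real, of degree $n$ and $L$-Lipschitz, and let $N\ge8L^2$. Put $s=\Lambda g$. Then the law of $s_2/s_1$ is within $CL^3/\sqrt N$ of $\mathcal L$ in total variation.

*Proof.* By (7), the condition $\sup|\Delta\phi|\le N/2$ fails with probability at most $2\tau/N$. Fix a $\phi$ for which it holds.

By Lemma 2(i), $s_1$ and $s_2$ are independent standard Gaussians for the form $Q$. By (5) and Lemma 2(ii), their joint law is within $8L^2/\sqrt N$ of $\gamma_{N,\phi+f}^{\otimes2}$.

Adding a constant to the weight rescales both polynomials and leaves their ratio unchanged. We may therefore replace $f$ by $f_0=f-\int f\,d\mu$, which is even. Adding $f_0$ to $\phi$ shifts the sequence $(X_{\ell j})$ by a vector of norm $\|\Delta^3f\|_{L^2(\mu)}/\tau$.

By (1), $\Delta^3f=\Delta^2\varrho^2$. We claim that
$$
|\Delta^2\varrho^2|\le CL^6 .
$$
After rotating the source and target spheres, it suffices to check this at $z=0$ with $p(0)=0$. The Lipschitz bound gives $|p|\le1$ on $|z|\le1/(2L)$. Cauchy's estimate then gives $|p^{(j)}(0)|\le j!(2L)^j$. Now
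$$
\varrho^2=(1+|z|^2)^2|p'|^2/(1+|p|^2)^2,
$$
and each term in a derivative of order at most four contains at most six differentiations of $p$ and $\bar p$. This proves the claim.

By Lemma 2(iii), the total error is at most
$$
\frac{2\tau}{N}+\frac{8L^2}{\sqrt N}+\frac{CL^6}{\tau}\le \frac{CL^3}{\sqrt N}. \qquad ∎
$$

The complete mask consists of (4) and
$$
\begin{bmatrix}v\\y\end{bmatrix}=\Lambda(z)\,\omega . \tag{8}
$$
It stores the last $N-n$ values of $\omega$. At each step it solves $\Theta_0w=0$ and the first row of (8) for $u(t)$, and outputs the second row.

**Theorem 1.** For all $n,m,\kappa$ and $\varepsilon\in(0,1)$, one can choose $L$ and $N$ so that the mask (4), (8) solves Problem 1 and has order at most $(n\kappa/\varepsilon)^C$. Its signals $v$ and $y$ are scalar.

*Proof of P2.* Take $L$ from Proposition 1 with failure probability $\varepsilon/4$. Take $N=\lceil CL^6/\varepsilon^2\rceil$, with $C$ large enough that $N\ge 8L^2$ and the error in Proposition 2 is at most $\varepsilon/4$.

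By (8), $T_P=s_2/s_1$ with $s=\Lambda g$. Its law is thus within $\varepsilon/2$ of $\mathcal L$ for every $P$. The order is $2(N-n)$.

*Proof of P1.* Almost surely $g$ is coprime of degree $n$. By Sylvester's theorem, $r\mapsto r\cdot g$ is then onto the polynomials of degree at most $N$. Given $\Theta$ and $\phi$, the polynomials $s_1,s_2$ are therefore independent nondegenerate Gaussians. Almost surely they are coprime and $s_1(0)\ne0$.

The condition $s_1(0)\ne0$ makes the equations for $u(t)$ solvable. Their coefficients involve only $\Theta$ and $\Lambda$, so the mask is independent of the plant.

With $\omega_1$ as input, the plant and delay lines have a state matrix $\mathcal A_0$ with $\det(I-z\mathcal A_0)=g_1$. The transfer function from $\omega_1$ to $v$ is $s_1/g_1$. Making $v$ the input therefore gives
$$
\det(I-z\mathcal A)=s_1(z)/s_1(0).
$$
By coprimality, every nonzero eigenvalue of $\mathcal A$ is a pole of $T_P$ with the same multiplicity. All uncontrollable or unobservable modes are thus at the origin. ∎

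*Remark 2.* If $L$ and $N$ are chosen for a public upper bound on $n$, the same $\mathcal L$ serves all smaller plants. The numbers of states and inputs are then hidden too.

### C. Preserving privacy for the closed-loop system

As in [1], the user may prefer to run the final controller locally. The dynamic stage can then be removed after the experiment.

**Corollary 1.** Use the mask of Theorem 1. Let the cloud return $s$, up to scale, and a polynomial row $q$ with $q\cdot s=1$. Let the user choose, independently of the key, a secret real polynomial $\chi$ of degree at most $2n$, with $\chi(0)=1$ and no zeros in $|z|\le1$. Then the following hold.

(i) *Stability:* With a fixed number of polynomial multiplications and divisions, the user obtains a controller of order $n$ whose closed-loop matrix satisfies $\det(I-z\mathcal A_{cl})=\chi$. This controller depends only on $(P,\Theta,\chi)$.

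(ii) *Privacy:* For any prior on $(P,\chi)$, the joint law of $(P,\Theta,\chi)$ and $T_P$ is within $\varepsilon/2$ of a product law.

*Proof of (i).* Almost surely $\det\Lambda\not\equiv0$. The user computes $g=\Lambda^{-1}s$ and rescales $g,s,q$ so that $g_1(0)=1$.

The solutions of $k\cdot g=\chi$ are $k=\chi q\Lambda+hg^\perp$, with $h$ a polynomial. Division by a component of $g$ of degree $n$ gives a solution of degree at most $n$. Such solutions differ by constant multiples of $g^\perp$, so exactly one has $k_2(0)=0$.

That solution has $k_1(0)=1$. Together with (4), the law $k_1(z)\omega_1+k_2(z)\omega_2=0$ is the required controller.

*Proof of (ii).* Outside a set of $(P,\Theta,\chi)$ of probability at most $\varepsilon/4$, the conditional law of $T_P$ is within $\varepsilon/4$ of $\mathcal L$. ∎

## IV. The Cost of Preserving Privacy

### A. A lower bound for every mask

The obstruction is a weakly actuated unstable mode. A mask that does not know the state coordinates cannot move such a mode far, and admissibility forbids concealing it. The masked plant must therefore have many poles wherever that mode could be.

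Let $k=n-m\ge1$ and $\delta=16/\kappa$. For real $\lambda$ with $2\le|\lambda|\le3$ and for $a\in[0,1]$, define $P_{\lambda,a}$ by
$$
\begin{aligned}
&x_1^+=u_1,\qquad x_{i+1}^+=x_i\quad(1\le i<k),\\
&\hat x^+=\lambda\hat x+\delta u_1,\qquad x_{k+1}=\hat x+ax_1,\\
&x_{k+j}^+=u_j\quad(2\le j\le m).
\end{aligned} \tag{9}
$$
Here $^+$ denotes the next time step, and the measured state is $(x_1,\dots,x_n)$.

**Lemma 4.** If $\kappa\ge20n$, then $P_{\lambda,a}\in\mathcal P$.

*Proof.* Note that $\delta\le1/2$. First take $a=0$, and let $J$ be the $k\times k$ lower shift. Consider the block driven by $u_1$. Suppose that a unit row $(q,\hat q)$ multiplied by its matrix $[\nu I-A\ \ B]$ has norm $\rho$. Then
$$
|q(\nu I-J)|\le\rho,\qquad|\hat q|\,|\nu-\lambda|\le\rho,\qquad|q_1+\delta\hat q|\le\rho .
$$

If $|\nu|>3/2$, then $|q|\le2\rho$ and $\delta|\hat q|\le3\rho$. Hence $\rho\ge\delta/4$.

If $|\nu|\le3/2$, then $|\hat q|\le2\rho$ and $|q_1|\le2\rho$. Solve the bidiagonal system for $q$, forward when $|\nu|\le1$ and backward otherwise. This gives $|q|\le3k\rho$, so $\rho\ge1/(5n)$.

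The blocks driven by the other inputs have singular values at least one.

A nonzero $a$ is a shear of the state coordinates. The shear and its inverse have norm at most $2$, so the last quantity in Assumption 1 is at least $\min\{\delta/16,1/(20n)\}\ge1/\kappa$. Finally, $\|[A\ B]\|\le20$ and $\sigma_{\min}(B)\ge1$. ∎

Fix $z_0\in[1/3,1/2]$ and $D>1$ with $D\delta\le1/12$. Write $\langle\cdot\rangle_\rho$ for the average over the circle $|z-z_0|=\rho$. Define
$$
S=\big\langle\log|\det(I-z\mathcal A)|\big\rangle_{D\delta}-\big\langle\log|\det(I-z\mathcal A)|\big\rangle_{\delta}.
$$
By Jensen's formula, $S$ is a sum over the zeros of $\det(I-z\mathcal A)$ in the disc $|z-z_0|<D\delta$. Each zero contributes between $0$ and $\log D$.

These zeros correspond to eigenvalues of modulus above $3/2$. For an admissible mask, those eigenvalues are poles of $T_P$, with multiplicity. Thus $S$ is almost surely a function of $T_P$.

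Let $\mathbb E_\lambda$ denote expectation over the key and the plant $P_{\lambda,a}$, with $a$ uniform on $[0,1]$.

**Proposition 3.** Let $\kappa\ge20n$. For every mask and every $0<\theta\le1/2$,
$$
\mathbb E_{1/z_0}\,e^{-\theta S}\le(72^2/D)^\theta\;\mathbb E_{-2}\,e^{-\theta S}. \tag{10}
$$

*Proof.* Fix the key. In the plant's transfer matrix $z(I-zA)^{-1}B$, only the entry $(k+1,1)$ depends on $(\lambda,a)$. It equals $z\big(a+\delta/(1-\lambda z)\big)$, and all other entries are polynomials.

Factor $I-zA$ out of the first $n$ rows of $I-z\mathcal A$. That entry then occurs in a single row, so
$$
\det(I-z\mathcal A)=(1-\lambda z)\Big[\alpha(z)+\beta(z)\Big(a+\frac{\delta}{1-\lambda z}\Big)\Big]. \tag{11}
$$
The polynomials $\alpha,\beta$ depend only on the key, and $\alpha(0)=1$.

Let $M=\max(|\alpha|,|\beta|)$. Away from the finitely many zeros of $M$, let $X(z)$ be the modulus of the bracket in (11) divided by $M(z)$.

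For $\lambda\in\{1/z_0,-2\}$ and $z$ on either circle, $|\delta/(1-\lambda z)|\le1/2$. We claim that
$$
X\le3,\qquad \Pr_a(X\le t)\le6t\quad(t>0).
$$
The first bound is immediate. If $|\beta|\ge M/3$, the event $X\le t$ confines $a$ to an interval of length $6t$. Otherwise $X\ge1/2$, and the second bound again holds.

It follows that
$$
\mathbb E_aX^{-\theta}\le\frac{6^\theta}{1-\theta}\le24^\theta,\qquad \mathbb E_a\log X\ge-\log24 .
$$

Put $S_0=\langle\log M\rangle_{D\delta}-\langle\log M\rangle_\delta$, which depends only on the key. The factor $1-\lambda z$ contributes $\log D$ to $S$ when $\lambda=1/z_0$, and nothing when $\lambda=-2$.

In the first case, convexity of the exponential gives
$$
\mathbb E_ae^{-\theta S}\le D^{-\theta}e^{-\theta S_0}\,3^\theta\,\big\langle\mathbb E_aX^{-\theta}\big\rangle_{D\delta}\le(72/D)^\theta e^{-\theta S_0}.
$$
In the second case, $\mathbb E_aS\le S_0+\log72$, so $\mathbb E_ae^{-\theta S}\ge72^{-\theta}e^{-\theta S_0}$. Combine the two bounds and average over the key. ∎

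**Theorem 2.** Let $m<n$ and $\kappa\ge Cn$. Every admissible mask has the following properties.

(i) Suppose its leakage is at most $\varepsilon$, where $0<\varepsilon\le1/72$. Then for every $P\in\mathcal P$, with probability at least $1/2$, $T_P$ has at least $c\kappa/\varepsilon$ poles of modulus above $3/2$, counted with multiplicity.

(ii) If its order is almost surely at most $N$, its leakage is at least $1-264\big((n+N)/\kappa\big)^{1/3}$.

*Proof.* Choose centers $z_0\in[1/3,1/2]$ spaced $2D\delta$ apart. This gives at least $1/(12D\delta)=\kappa/(192D)$ disjoint discs.

*Proof of (i).* Take $D=72^2e$ and $\theta=36\varepsilon$. The condition $D\delta\le1/12$ holds when $C$ is large.

The statistic $e^{-\theta S}$ lies in $[0,1]$ and is a function of $T_P$. The two expectations in (10) therefore differ by at most $\varepsilon$, which gives
$$
(1-e^{-\theta})\,\mathbb E_{-2}\,e^{-\theta S}\le\varepsilon .
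$$
Using secrecy again, every $P\in\mathcal P$ satisfies
$$
\mathbb E\,e^{-\theta S}\le2\varepsilon/\theta+\varepsilon\le1/12 .
$$
Hence $\Pr(S\le1/\theta)\le e/12<1/4$.

Since $\log D<10$, a disc with $S>1/\theta$ contains at least $1/(360\varepsilon)$ zeros. By Markov's inequality, with probability at least $1/2$ this happens in at least half of the discs.

*Proof of (ii).* Take $\theta=1/2$ and $D=(\kappa/(n+N))^{2/3}$. If the asserted bound is positive, then $D>1$ and $D\delta\le1/12$.

There are at most $n+N$ zeros in total. So for $\lambda=-2$, some disc is empty with probability at least $1-192D(n+N)/\kappa$. For that disc, $\mathbb E_{-2}\,e^{-S/2}$ is at least this number. By (10), $\mathbb E_{1/z_0}e^{-S/2}\le72/\sqrt D$. The leakage is at least the difference. ∎

**Corollary 2.** Let $m<n$ and $\kappa\ge Cn$. No admissible mask has zero leakage. Moreover, on the event in Theorem 2(i), every strictly causal finite-dimensional LTI controller $K$ that stabilizes $T_P$ satisfies
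$$
\|(I-KT_P)^{-1}\|_\infty\ge\exp\Big(\frac{c\kappa}{\varepsilon\dim v}\Big). \tag{12}
$$

*Proof.* For the first claim, let $\varepsilon\to0$ in Theorem 2(i).

The second is Bode's argument. The function $\det(I-KT_P)^{-1}$ is the ratio of the open-loop and closed-loop characteristic polynomials in $z$. It is analytic on $|z|\le1$, equals $1$ at the origin, and has at least $c\kappa/\varepsilon$ zeros in $|z|<2/3$. By Jensen's formula, its maximum on the unit circle is at least $(3/2)^{c\kappa/\varepsilon}$. ∎

*Remark 3.* In this range, a loop closed through any scalar mask, including that of Theorem 1, is exponentially sensitive at the cloud's terminals with probability at least $1/2$. The local controller of Corollary 1 does not depend on $\varepsilon$ and is not subject to this bound. If the cloud stays in the loop, bounded sensitivity requires $\Omega(\kappa/\varepsilon)$ channels.

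### B. A mask with the optimal rate and small distortion

The next mask uses many channels. It blurs the plant slightly and presents it among simulated decoys.

**Theorem 3.** Fix $n,m,\kappa$ and $\eta\in(0,1)$. There is $K_0=K_0(n,m,\kappa,\eta)$ such that, for every $\varepsilon\in(0,1)$, some mask of order at most $K_0/\varepsilon$ solves Problem 1.

The masked plant is a direct sum of blocks. Each block is a plant of $\mathcal P(n,m,2\kappa)$ seen through a causal, causally invertible change of variables
$$
\begin{bmatrix}x\\u\end{bmatrix}=V(z)\begin{bmatrix}y\\v\end{bmatrix},\qquad\|V-I\|_\infty\le\eta . \tag{13}
$$
One block contains the true plant. Over every horizon, the $\ell_2$ norm of $(x,u)$ lies between $1-\eta$ and $1+\eta$ times that of this block's signals.

*Proof.* *One block.* Let $V=I+Z$, where $Z=\sum_{j=0}^nZ_jz^j$ has a $C^\infty$ density supported in $\sum_j\|Z_j\|\le\eta$. The upper left $n\times n$ block of $V(0)$ is invertible. So (13) determines $y(t)$ and $u(t)$ from $x(t)$, $v(t)$ and the last $n$ values of $(y,v)$.

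The block is detectable, since $(y,v)\equiv0$ makes its state vanish after $n$ steps. It is stabilizable, since $v$ can be chosen to produce any stabilizing feedback $u=Kx$, and $V^{-1}$ is stable. The statement about norms follows from (13) and causality.

Put $R_P(z)=[I-zA\ \ {-zB}]$. The block's transfer matrix is determined by $R_PV$.

The map $Z\mapsto R_PZ$ is onto the $n\times(n+m)$ polynomial matrices of degree at most $n+1$. Indeed, for each column this asks for inputs $u(0),\dots,u(n)$ that bring the state to zero at time $n+1$ under a given forcing. Controllability provides them.

Locally in $P$, complete this map to an invertible linear map and integrate out the added coordinates. This shows that $R_PV$ has a density $\rho_P$ that is jointly smooth in $P$ and its argument, on the open set of controllable pairs.

*An expansion.* Choose a smooth cutoff in $P$ that equals one on $\mathcal P$ and is supported in $\mathcal P(n,m,2\kappa)$. Multiply $\rho_P$ by it, and expand in a real Fourier series in $P$ on a large cube.

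The coefficients are functions with a common compact support, and their $L^1$ norms decay faster than any power of the frequency. Split each into positive and negative parts, and normalize. For $P\in\mathcal P$ this gives
$$
\rho_P=\sum_jc_j(P)\,\nu_j,\qquad|c_j(P)|\le a_j,\qquad a_*:=\sum_j\sqrt{a_j}<\infty . \tag{14}
$$
Here the probability densities $\nu_j$ and the numbers $a_j>0$ do not depend on $P$. Integrating gives $\sum_jc_j(P)=1$.

Every $\nu_j$ is supported on matrices $R_{P'}V'$, with $P'\in\mathcal P(n,m,2\kappa)$ and $V'$ as above. These pairs $(P',V')$ form a compact set, so one can be selected measurably for each sample. A sample from $\nu_j$ can therefore be simulated as a block.

*The decoys.* Let $M=2a_*/\varepsilon$. Draw independent $N_j$, uniform on $\{0,\dots,\lfloor M\sqrt{a_j}\rfloor\}$. Simulate $N_j$ independent blocks from each $\nu_j$. Present these and the true block in uniformly random order.

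There are at most $2a_*^2/\varepsilon$ decoys, and each block has $n(n+m+1)$ states. This proves the order bound and P1.

Let $\mathbb Q$ be the law of the shuffled list of decoy matrices alone. Let $\mathbb Q_j$ be the same law with $N_j$ replaced by $N_j+1$. Then
$$
\mathrm{TV}(\mathbb Q_j,\mathbb Q)\le\frac1{\lfloor M\sqrt{a_j}\rfloor+1}\le\frac1{M\sqrt{a_j}} .
$$
The law of the full list is linear in the law of the true block. By (14), it equals $\sum_jc_j(P)\mathbb Q_j$. Its distance from $\mathbb Q$ is therefore at most
$$
\sum_j\frac{a_j}{M\sqrt{a_j}}=\frac\varepsilon2 .
$$
This proves P2. ∎

We can now summarize the answer to Problem 1. Let $N^\star$ be the least almost sure bound on the order of a solution. The masked plant has $n+\dim\xi$ states, so Theorems 1–3 give
$$
\frac{c\kappa}{\varepsilon}\le N^\star\le\min\Big\{\Big(\frac\kappa\varepsilon\Big)^C,\ \frac{K_0(n,m,\kappa,1/2)}{\varepsilon}\Big\}
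$$
whenever $m<n$, $\kappa\ge Cn$ and $\varepsilon\le1/72$.

## V. Preserving Privacy for Systems with Disturbance

Now let $x(t+1)=Ax(t)+Bu(t)+d(t)$. The initial state and the disturbance are fixed but unknown, with
$$
|x(0)|^2+\sum_{t\ge0}|d(t)|^2\le\bar d^{\,2}. \tag{15}
$$
Their effect on $y$ could reveal the plant. To cover it, the user adds independent white Gaussian noise of variance $\sigma^2$ to every component of $v$ and $y$.

**Proposition 4.** Let a mask solve Problem 1. There is $\Gamma<\infty$, depending only on its distribution, on $\mathcal P$ and on $\varepsilon$, with the following property. If $\sigma\ge\Gamma\bar d$, then for every strategy of the cloud, any two triples $(P,x(0),d)$ with $P\in\mathcal P$ and satisfying (15) give infinite transcripts within $3\varepsilon$ in total variation.

*Proof.* Fix the plant and the key, and let $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ be the masked plant. For a stabilizing gain $K$, define
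$$
e(t+1)=(\mathcal A+\mathcal BK)e(t)+(d(t),0),\qquad e(0)=(x(0),0).
$$
Subtract $e$ from the state. The result is the undisturbed system started from rest, with $-Ke$ added to its input and $(\mathcal C+\mathcal DK)e$ added to its output.

These two signals do not depend on the cloud's inputs. Let $G(P,\mathsf M)$ be the infimum over $K$ of the $\ell_2$ gain from $(x(0),d)$ to them. By Lemma 2(iii), absorbing them into the noise costs at most $\min\{1,G/(2\Gamma)\}$ in total variation.

The function $G$ is upper semicontinuous in $P$, and it is almost surely finite by P1. By Fatou's lemma, $P\mapsto\mathbb E\min\{1,G/(2\Gamma)\}$ is upper semicontinuous. It decreases to zero as $\Gamma\to\infty$. By Dini's theorem, it is at most $\varepsilon$ on all of $\mathcal P$ for some $\Gamma$.

The undisturbed noisy transcripts are within $\varepsilon$ of each other by P2. The triangle inequality completes the proof. ∎

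*Remark 4.* The noise does not change which controllers stabilize the masked plant. Proposition 4 concerns secrecy only: it does not quantify the excitation the cloud needs to find such a controller from noisy data.

## VI. Conclusion

A linear filter drawn without a model can hide any plant in $\mathcal P(n,m,\kappa)$, up to leakage $\varepsilon$, from the cloud that stabilizes it. Polynomial order suffices. For underactuated plants with $\kappa\ge Cn$, small leakage forces $\Omega(\kappa/\varepsilon)$ unstable poles, and the dependence on $\varepsilon$ is sharp.

The exponent in Theorem 1 is large and has not been optimized, and we have no polynomial bound on the constant $K_0$ in Theorem 3. It remains open whether one mask can combine polynomial order with bounded distortion, and whether time-varying or nonlinear masks escape Theorem 2.

## VII. Appendix: Proof of Proposition 1

Call a quantity *polynomial* if it is at most $(n\kappa/\varepsilon)^C$. Represent $z=\zeta_1/\zeta_0$ by a unit vector $\zeta\in\mathbb C^2$. Points at chordal distance $\rho$ have representatives within $\sqrt2\rho$ of each other. Put
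$$
R(\zeta)=\zeta_0[I\ \ 0]-\zeta_1[A\ \ B],\qquad \iota(\zeta)=|\zeta_0\bar\zeta_1-\zeta_1\bar\zeta_0| .
$$
The function $\iota$ is the absolute value of a Cartesian coordinate on the unit sphere. It is therefore uniform on $[0,1]$ under $\mu$, and $\int\iota^{-1/2}d\mu=2$.

We have $\|R(\zeta)\|\le2\kappa$ and $\sigma_{\min}R(\zeta)\ge1/(4\kappa^2)$. For the latter, use Assumption 1 when $|\zeta_1|\ge1/(4\kappa)$, and the bound $|\zeta_0|-\kappa|\zeta_1|\ge1/2$ otherwise.

For matrices $M,M'$ of equal size and full row rank, the orthogonal projectors onto their kernels differ by at most $\|M-M'\|/\sigma_{\min}(M)$. Hence the projector $\Pi(\zeta)$ onto $\ker R(\zeta)$ has a polynomial Lipschitz constant.

*Step 1: a small-ball estimate.* Let $w=(x,u)\in\ker R(\zeta)$. Then $x=\zeta_1b$ and $Ax+Bu=\zeta_0b$ for some vector $b$. By Assumption 1,
$$
|w|\le(1+\kappa+\kappa^2)|b|\le2\kappa^2|b| .
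$$
Also $|R(\bar\zeta)w|=\iota|b|$ and $R(\bar\zeta)\bar w=0$. Therefore
$$
|\operatorname{Re}w|\ge\iota|w|/(8\kappa^3). \tag{16}
$$

Let $W$ have $j$ orthonormal columns in $\ker R(\zeta)$, and let $\vartheta$ be a real standard Gaussian row. As a vector in $\mathbb R^{2j}$, $\vartheta W$ has covariance form $h\mapsto|\operatorname{Re}(Wh)|^2$.

The values of this form at $h$ and $ih$ sum to $|h|^2$, so $j$ of its eigenvalues are at least $1/2$. By (16), the others are at least $(\iota/(8\kappa^3))^2$. Using $\min(1,s)\le s^{1/4}$, we obtain
$$
\Pr(|\vartheta W|\le t)\le\big[\sqrt2\,t\min(1,8\kappa^3t/\iota)\big]^j\le\beta(t)^{j/2},\qquad\beta(t):=6\kappa^{3/2}t^{5/2}\iota^{-1/2}. \tag{17}
$$

*Step 2: from one point to the sphere.* Let $H\ge0$ be a random function with $\Pr(H(\zeta)\le t)\le K_1t^{5/2}\iota(\zeta)^{-1/2}$ for all $\zeta$ and $t$. Then
$$
\mathbb E\,\mu\{H\le2t\}\le12K_1t^{5/2}.
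$$
If $H$ is $K_2$-Lipschitz and $\min H\le t\le K_2$, this set contains a ball of measure $(t/K_2)^2$. By Markov's inequality,
$$
\Pr\big(H\text{ is }K_2\text{-Lipschitz and }\min H\le t\big)\le12K_1K_2^2\sqrt t . \tag{18}
$$
For polynomial $K_1,K_2$, the right side is at most $\varepsilon/3$ at an inverse-polynomial $t$.

We also discard an event of probability at most $\varepsilon/3$, outside which $\|\Theta\|$ is polynomial.

*Step 3: controllability.* Suppose $m\ge2$, and let $H_1(\zeta)=\sigma_{\min}(\Theta_0\Pi(\zeta))$. Its Lipschitz constant is polynomial when $\|\Theta\|$ is.

For each row $\vartheta_i$ of $\Theta_0$, choose $W_i$ with two orthonormal columns in $\ker R(\zeta)$ that the other $m-2$ rows annihilate. This is possible because the kernel has dimension $m$, and the choice need not involve $\vartheta_i$.

If $H_1(\zeta)\le t$, some unit row $q$ has $|q\Theta_0\Pi|\le t$. For an index with $|q_i|\ge1/\sqrt m$, this gives $|\vartheta_iW_i|\le\sqrt m\,t$. By (17),
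$$
\Pr(H_1(\zeta)\le t)\le m\,\beta(\sqrt m\,t).
$$
By (18), outside a further event of probability at most $\varepsilon/3$, the quantity $1/\min H_1$ is polynomial.

The equations $Rw=b_1$ and $\Theta_0w=b_2$ are then solved by
$$
w=R^\dagger b_1+(\Theta_0\Pi)^\dagger(b_2-\Theta_0R^\dagger b_1),
$$
where $^\dagger$ denotes the pseudoinverse. Hence
$$
\tilde R(\zeta)=\begin{bmatrix}R(\zeta)\\\Theta_0\end{bmatrix}
$$
has full row rank everywhere, with $1/\sigma_{\min}(\tilde R)$ polynomial. For $m=1$ this holds directly, since $\tilde R=R$.

By the Hautus test, the single-input system is controllable. The kernel of $\tilde R(\zeta)$ is a line, and its projector $\tilde\Pi(\zeta)$ has a polynomial Lipschitz constant.

*Step 4: observability and the Lipschitz bound.* Condition on such a $\Theta_0$, and let $H_2(\zeta)=\|\Theta_1\tilde\Pi(\zeta)\|$. Apply (17) with $j=1$ to each of the two independent rows of $\Theta_1$. This gives $\Pr(H_2(\zeta)\le t)\le\beta(t)$.

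By (18), outside a last event of probability at most $\varepsilon/3$, the quantity $1/\min H_2$ is polynomial. The Hautus test then gives observability.

Finally, the line spanned by $(g_1(z),g_2(z))$ is $\Theta_1\ker\tilde R(\zeta)$. Therefore
$$
\operatorname{Lip}(p)\le\frac{\|\Theta_1\|^2}{(\min H_2)^2}\operatorname{Lip}(\tilde\Pi),
$$
which is polynomial. The total failure probability is at most $\varepsilon$. The law of $\Theta$ does not depend on $\varepsilon$, so controllability and observability hold almost surely. ∎
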